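\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\W}{\mathbb{W}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hJ}{\widehat{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Optimal Restricted Approximability of the 2-Wasserstein Distance\\ via Extrapolated Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

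\begin{document}
\maketitle

\begin{abstract}
Restricting the dual form of quadratic optimal transport to a class of convex potentials gives a lower bound $w$ on $\W_2(\mu,\nu)$. Taghvaei and Jalali showed, under a growth condition, that the loss is of order $\sqrt{\epsilon}$ when $\nu$ is within $\epsilon$ of the distributions generated by the class. We construct a class with one additional parameter for which $\W_2^2(\mu,\nu)\le (w+\epsilon)^2+\epsilon^2$, assuming only finite second moments. We then prove a finite-sample version in the same generality. Its additive remainder is a modulus of continuity of the model and does not involve the data distribution. For Lipschitz generators with Gaussian input, the remainder is $N^{-1/2}$ up to logarithms, in every dimension and for arbitrarily heavy-tailed data with finite variance. Both the inequality and the modulus are optimal. In particular, improving the inequality at a single ratio $w/\epsilon$ forces any estimator in high dimension $d$ to have error $N^{-(1+o(1))/d}$, which is essentially the error of unrestricted optimal transport.
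\end{abstract}

\section{Introduction}
The $L^2$-Wasserstein distance $\W_2$ is a natural way to compare a generated distribution $\mu$ with a data distribution $\nu$. It is also hard to estimate: with $N$ samples in a high dimension $d$, the best worst-case error is $N^{-1/d}$ up to logarithms \cite{FG,NWR}. A common remedy is to optimize the dual problem over a small class of functions. A small class generalizes well \cite{Arora}, but it may overlook differences between $\mu$ and $\nu$. One therefore asks that it be accurate at least when $\nu$ is close to a given model, a property known as \emph{restricted approximability} \cite{BMR}.

Taghvaei and Jalali \cite{TJ} developed this approach for $\W_2$. A class $\calF$ of convex potentials defines an approximation $\W_{2,\calF}$, together with a model $\nabla\calF\#\mu$ made of the push-forwards of $\mu$ by gradients of members of $\calF$. Let $\epsilon$ be the distance from $\nu$ to this model. Their Theorem 3.2 states that
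\begin{equation}\label{eq:TJ}
\W_{2,\calF}(\mu,\nu)\le \W_2(\mu,\nu)\le \bigl(\W_{2,\calF}^2(\mu,\nu)+c\epsilon\bigr)^{1/2}+\epsilon .
\end{equation}
It assumes a uniform linear growth bound on the gradients of the conjugate potentials, and $c$ depends on that bound and on second moments. When $\calF$ is a convex cone containing $|\cdot|^2$, their Theorem 3.6 gives
\begin{equation}\label{eq:TJcone}
\W_2(\mu,\nu)\le \bigl(2\W_{2,\calF}^2(\mu,\nu)+2\epsilon^2\bigr)^{1/2}+\epsilon .
\end{equation}
The first bound can lose $\sqrt{c\epsilon}$, and the second loses a factor $\sqrt2$ even as $\epsilon\to0$. Their generalization bound \cite[Theorem 3.4]{TJ} controls the squared approximation by Rademacher complexities. When these are of order $N^{-1/2}$, it gives $N^{-1/4}$ for small distances.

\subsection{This Paper}
We determine the best inequality of this type that is compatible with dimension-free generalization. It is described by the function
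\begin{equation}\label{eq:Phi}
\Phi(w,\epsilon):=\sqrt{(w+\epsilon)^2+\epsilon^2}\ \le\ w+\sqrt2\,\epsilon .
\end{equation}

\paragraph{Methodology:} The potentials that transport $\mu$ to the model need not be the best discriminators near the model. We first move each model distribution away from $\mu$, using the metric extrapolation of \cite{GNT}. We then take a potential for the extrapolated distribution and shrink it toward $\frac12|\cdot|^2$. For finite samples, we use robust versions of these potentials and evaluate them by a geometric mean. See Section~\ref{sec:method}.

\paragraph{Theoretical Properties:} Theorem~\ref{thm:approx} gives $\W_2\le\Phi(\W_{2,\calF},\epsilon)$ for the extrapolated class, with no growth, smoothness or support condition. It also replaces \eqref{eq:TJcone} by the sharp bound $\W_{2,\calF}+2\epsilon$, without changing the class. Our main result, Theorem~\ref{thm:sample}, constructs from $N$ samples a statistic $\hw$ such that, for every $\nu$ with finite second moment, with probability at least $1-\delta$,
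\[
\hw\le \W_2(\mu,\nu)\le(1+8\sqrt s)\,\Phi(\hw,\epsilon)+5\,\omega(s),\qquad s=\frac{8\log(MN/\delta)}{N}.
\]
Here $M$ is the size of the model, and $\omega$ measures how far $\mu$ and the model distributions move under a small reweighting. Theorem~\ref{thm:lower} shows that neither $\Phi$ nor the order of $\omega(s)$ can be improved in general.

\paragraph{Practical Implications:} For Lipschitz generators with Gaussian input, $\omega(s)$ is of order $\sqrt s$. Section~\ref{sec:practical} deduces a lower confidence bound for the error of such a generator. It is tight, up to misspecification, at the parametric rate.

\medskip
Section~\ref{sec:prior} discusses earlier work and the origin of our tools. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Background on Optimal Transport Theory}
Let $\calP_2$ be the set of probability measures on $\real^d$ with finite second moment, and write $q(x)=\frac12|x|^2$. A \emph{potential} is a proper lower semicontinuous convex function $f$ on $\real^d$, and $f^\star$ is its conjugate. For $\mu,\nu\in\calP_2$ we set $\W_2^2(\mu,\nu)=\min\E|X-Y|^2$, where the minimum is over couplings of $\mu$ and $\nu$. This is twice the cost in \cite{TJ}, which affects only the value of $c$ in the inequalities above. Define
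\[
h_f(y):=\int\bigl(|x|^2-2f(x)\bigr)\ud\mu(x)+|y|^2-2f^\star(y),\qquad
J_{\mu,\nu}(f):=\int h_f\ud\nu .
\]
These are well defined in $[-\infty,\infty)$, because $f$ and $f^\star$ have affine minorants.

We use the following standard facts \cite[Chapters 2 and 7]{Villani}. Every potential satisfies $J_{\mu,\nu}(f)\le\W_2^2(\mu,\nu)$. Some potential attains equality, and we call it \emph{optimal} for $(\mu,\nu)$. A coupling is optimal if and only if it is concentrated on the graph of $\partial f$ for some potential $f$, and any such $f$ is optimal. Finally, $\W_2^2(\mu,\cdot)$ is convex under mixtures, and closed $\W_2$-balls are weakly compact.

\section{Proposed Approximation Methodology}\label{sec:method}
Fix $\mu\in\calP_2$. For a class $\calF$ of potentials, the approximation of \cite{TJ} is
\[
\W_{2,\calF}^2(\mu,\nu):=\max\Bigl\{0,\ \sup_{f\in\calF}J_{\mu,\nu}(f)\Bigr\}\ \le\ \W_2^2(\mu,\nu).
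\]
Taking the maximum with $0$ amounts to adding $q$ to $\calF$. A \emph{model} is a nonempty set $\calD\subset\calP_2$, and the misspecification of $\nu$ is
\[
\epsilon:=\inf_{\lambda\in\calD}\W_2(\lambda,\nu).
\]
The model used in \eqref{eq:TJ} is $\nabla\calF\#\mu:=\{T\#\mu\in\calP_2:\ T(x)\in\partial f(x)\ \mu\text{-a.e. for some }f\in\calF\}$.

\paragraph{Shrinking.} We call $\calF$ \emph{star-shaped} if $(1-t)q+tf\in\calF$ whenever $f\in\calF$ and $0<t<1$. Convex cones containing $q$ are star-shaped. An input-convex network becomes star-shaped when its output is mixed with $q$ through one trainable weight. Shrinking makes a potential robust to changes of the target.

\begin{lemma}\label{lem:shrink}
Let $\lambda,\nu\in\calP_2$ and $0<t<1$. If $f$ is optimal for $(\mu,\lambda)$, then
\[
\W_2^2(\mu,\lambda)\le\frac1t\,J_{\mu,\nu}\bigl((1-t)q+tf\bigr)+\frac1{1-t}\,\W_2^2(\lambda,\nu).
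\]
\end{lemma}

\paragraph{Extrapolation.} The next lemma is due to Gallou\"et, Natale and Todeschi \cite[(2.5) and Theorem 2.6]{GNT}. We include a short proof.

\begin{lemma}\label{lem:extra}
Let $\lambda\in\calP_2$, $0<t<1$ and $K=1+\frac1{1-t}$. There is a $2$-Lipschitz map $T:\real^d\to\real^d$ such that $\lambda_t:=T\#\lambda$ satisfies, for all $\nu\in\calP_2$,
\begin{equation}\label{eq:extra}
\W_2^2(\mu,\nu)\le K\,\W_2^2(\lambda,\nu)+\W_2^2(\mu,\lambda_t)-\frac1{1-t}\,\W_2^2(\lambda_t,\nu).
\end{equation}
Moreover, $\W_2(\mu,\lambda_t)\le2\W_2(\mu,\lambda)$.
\end{lemma}

The negative term in \eqref{eq:extra} cancels the cost of shrinking a potential for $\lambda_t$. We therefore choose an optimal potential $f_{\lambda,t}$ for each pair $(\mu,\lambda_t)$, and define the \emph{extrapolated class}
\begin{equation}\label{eq:class}
\calF_\calD:=\bigl\{(1-t)q+tf_{\lambda,t}:\ \lambda\in\calD,\ 0<t<1\bigr\}.
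\end{equation}
It is indexed by the model and one scalar, and it does not depend on $\nu$.

\paragraph{Evaluation from Samples.} Let $Y_1,\dots,Y_N$ be independent samples from $\nu$. Given a level $s>0$, and a potential $f$ with a shift $B\in\real$ such that $h_f+B>0$, we estimate $J_{\mu,\nu}(f)$ by
\begin{equation}\label{eq:GM}
\hJ(f,B):=e^{-s/8}\prod_{i=1}^N\bigl(h_f(Y_i)+B\bigr)^{1/N}-B .
\end{equation}
For a finite list of such pairs $(f,B)$, let $\hw\ge0$ be given by $\hw^2:=\max\{0,\max_{(f,B)}\hJ(f,B)\}$. The product $\prod_i(h_f(Y_i)+B)$ has mean $(J_{\mu,\nu}(f)+B)^N$, so Markov's inequality gives
\begin{equation}\label{eq:valid}
\Prob\bigl(\hJ(f,B)>J_{\mu,\nu}(f)\bigr)\le e^{-Ns/8}\qquad\text{for every }\nu\in\calP_2 .
\end{equation}

\section{Theoretical Properties}
Throughout, $\mu$ and the model are known, and only $\nu$ is sampled.

\subsection{Embedding and Restricted Approximability}
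We begin with the population problem. The proof of the following result is in Appendix~\ref{app:approx}.

\begin{theorem}\label{thm:approx}
Let $\mu,\nu\in\calP_2$.
\begin{enumerate}
\item[(i)] If $\calF$ is star-shaped and $\calD=\nabla\calF\#\mu$, then
\[
\W_{2,\calF}(\mu,\nu)\le\W_2(\mu,\nu)\le\W_{2,\calF}(\mu,\nu)+2\epsilon .
\]
For any prescribed values of $\W_{2,\calF}$ and $\epsilon$, the upper bound is attained in an example where $\calF$ is a convex cone containing $q$.
\item[(ii)] For every model $\calD$, in particular for $\calD=\nabla\calF\#\mu$ with $\calF$ arbitrary,
\[
\W_{2,\calF_\calD}(\mu,\nu)\le\W_2(\mu,\nu)\le\Phi\bigl(\W_{2,\calF_\calD}(\mu,\nu),\epsilon\bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) implies \eqref{eq:TJcone} under a weaker hypothesis. By part (ii), the loss is at most $\sqrt2\,\epsilon$, and it is at most $(1+o(1))\epsilon$ when $\epsilon$ is small compared with the distance. Some structure or enlargement of the class is needed to remove the square root from \eqref{eq:TJ}.

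\begin{example}
Let $d=1$, $0<L\le\frac12$ and $\calF=\{q,f\}$, where $f(x)=Lx+\frac12(|x|-1)_+^2$. Then $f^\star(y)=|y-L|+\frac12(y-L)^2$, whose subgradients are within $\frac32$ of $y$. Take $\mu=\delta_0$ and $\nu=\delta_{L+L^2}$. The model is $\{\delta_0,\delta_L\}$, so $\epsilon=L^2$. Since $J_{\mu,\nu}(f)=2L^3-L^2\le0$, we have $\W_{2,\calF}(\mu,\nu)=0$, whereas $\W_2(\mu,\nu)>\sqrt\epsilon$.
\end{example}

\subsection{Statistical Generalization}
For $\lambda\in\calP_2$ and a measurable weight $g:\real^d\to[0,1]$, write $\lambda^g:=g\lambda/\int g\ud\lambda$. For $0<s\le\frac14$, define the modulus
\begin{equation}\label{eq:omega}
\omega_\lambda(s):=\sup\Bigl\{\W_2(\lambda,\lambda^g):\ 0\le g\le1,\ \int(1-g)^2\ud\lambda\le s\Bigr\}.
\end{equation}
We call these weights \emph{admissible} for $(\lambda,s)$. They satisfy $\int g\ud\lambda\ge1-\sqrt s\ge\frac12$. For a model $\calD$, put
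\[
\omega(s):=\sup_{\lambda\in\calD\cup\{\mu\}}\omega_\lambda(s).
\]
Our main result is proved in Appendix~\ref{app:sample}.

\begin{theorem}\label{thm:sample}
Let $\mu\in\calP_2$, and let $\calD\subset\calP_2$ be a model with at most $M$ elements. Let $0<\delta\le\frac12$, and suppose that $s:=8\log(MN/\delta)/N\le\frac1{64}$. There is a list of at most $MN$ pairs $(f,B)$, depending only on $\mu,\calD,N$ and $s$, with the following property. Let $\calF$ be the set of potentials in the list, and let $\hw$ be computed from \eqref{eq:GM}. Then for every $\nu\in\calP_2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\hw\ \le\ \W_{2,\calF}(\mu,\nu)\ \le\ \W_2(\mu,\nu)\ \le\ (1+8\sqrt s)\,\Phi(\hw,\epsilon)+5\,\omega(s).
\end{equation}
\end{theorem}

The constants are universal, and the modulus of $\nu$ does not appear. The data distribution may thus be discrete, have disconnected support, or have no moments beyond the second. An infinite model is handled by applying the theorem to an $r$-net, which increases $\Phi$ by at most $\sqrt2\,r$. The next proposition, proved in Appendix~\ref{app:modulus}, evaluates the remainder.

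\begin{proposition}\label{prop:modulus}
Let $\lambda\in\calP_2$ and $0<s\le\frac14$.
\begin{enumerate}
\item[(i)] The modulus $\omega_\lambda(s)$ is finite and tends to $0$ as $s\to0$. Also, $\omega_\lambda(s)\le\sqrt6\,\bigl(s\int|z|^4\ud\lambda\bigr)^{1/4}$.
\item[(ii)] Suppose $\lambda$ has a smooth positive density and satisfies the Poincar\'e inequality $\operatorname{Var}_\lambda(u)\le\sigma^2\int|\nabla u|^2\ud\lambda$. Then $\omega_\lambda(s)\le\sigma\sqrt{8s}$.
\item[(iii)] If $T$ is an $L$-Lipschitz map between Euclidean spaces, then $\omega_{T\#\lambda}(s)\le L\,\omega_\lambda(s)$.
\item[(iv)] $\omega_\lambda(s)\le6\,\omega_\lambda(s/4)$.
\end{enumerate}
\end{proposition}

Part (iii) is what makes the function $\Phi$ compatible with the remainder $\omega$. Extrapolation is a $2$-Lipschitz push-forward, so it at most doubles the modulus, however irregular the optimal map from $\mu$ to $\lambda$ may be.

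\subsection{Optimality}
The following converse applies to all statistics, whether or not they come from a class of potentials. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Let $\Psi:[0,\infty)^2\to[0,\infty)$ be continuous, nondecreasing in each argument and positively homogeneous of degree one. Suppose that $\Psi<\Phi$ at some point. For every integer $r\ge1$ there are $d_0$ and $c>0$ such that, for all $d\ge d_0$ and $N\ge1$, there exist $\mu,\lambda$ on the unit ball of $\real^d$ with the following property. For every model containing $\lambda$ and every statistic $\hw\ge0$, there is a $\nu$ on the unit ball for which
\begin{equation}\label{eq:fail}
\hw-\eta\le\W_2(\mu,\nu)\le\Psi(\hw,\epsilon)+\eta,\qquad\text{where }\eta=c\,N^{-(1+1/r)/d},
\end{equation}
fails with probability at least $2/5$.
\item[(ii)] There is a universal $c_0>0$ with the following property. Let $\mu\in\calP_2$ be arbitrary, let $0<\delta\le1/N$, and suppose that $s=8\log(2N/\delta)/N\le\frac1{64}$. There is a model $\calD=\{\mu,\lambda\}$ such that, if a statistic $\hw\ge0$ and constants $C,\eta\ge0$ satisfy
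\[
\Prob\bigl(\hw\le\W_2(\mu,\nu)\le C\,\Phi(\hw,\epsilon)+\eta\bigr)\ge1-\delta\qquad\text{for each }\nu\in\calD,
\]
then $\eta\ge c_0\,\omega(s)$.
\end{enumerate}
\end{theorem}

This gives a dichotomy on the unit ball. With the function $\Phi$, the error is $O(s^{1/4})$ in every dimension. With any function that is smaller somewhere, the error is at least of order $N^{-(1+1/r)/d}$, for $r$ as large as we like once $d$ is large. At the rate $N^{-1/d}$, the unrestricted plug-in estimator already achieves $\Psi(w,\epsilon)=w$ for $d\ge5$ \cite{FG}.

\begin{remark}
In part (i) one can take $\calD=\{\lambda\}$. The proof also shows that $\lambda\in\nabla\{f\}\#\mu$ for a single potential $f$, so the converse covers the setting of \eqref{eq:TJ}. Suppose that a class $\calF$ satisfies $\W_2\le\Psi(\W_{2,\calF},\epsilon)$ in this example for all $\nu$. Then $\W_{2,\calF}(\mu,\nu)$ cannot be estimated within $\eta/2$ with probability $2/3$ for all $\nu$, since adding $\eta/2$ to such an estimate would give \eqref{eq:fail}.
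\end{remark}

\section{Practical Implications}\label{sec:practical}

\subsection{Evaluating a Generator at the Parametric Rate}
Consider generators $G_\theta$ indexed by the unit ball of $\real^P$, with a standard Gaussian input $\xi$ of any dimension. Let $\calD$ be the set of laws of $G_\theta(\xi)$.

\begin{corollary}\label{cor:gan}
Suppose that each $G_\theta$ is $\sigma$-Lipschitz and that $\E|G_\theta(\xi)-G_{\theta'}(\xi)|^2\le\Lambda^2|\theta-\theta'|^2$. Let $\mu\in\calD$ and $0<\delta\le\frac12$, and suppose that
\[
s:=\frac8N\Bigl(P\log\bigl(1+2\Lambda\sqrt N/\sigma\bigr)+\log(N/\delta)\Bigr)\le\frac1{64}.
\]
There is a statistic $\hw$ built from \eqref{eq:GM} such that, for every $\nu\in\calP_2$, with probability at least $1-\delta$,
\[
\hw\le\W_2(\mu,\nu)\le(1+8\sqrt s)\,\Phi(\hw,\epsilon)+15\,\sigma\sqrt s .
\]
\end{corollary}

The proof is in Appendix~\ref{app:sample}. The generators need not be invertible or produce densities. If the data are well described by some member of the family, then $\hw$ measures the error of $\mu$ accurately. If they are not, $\hw$ is still a valid lower confidence bound.

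\subsection{Scope of the Guarantees}
Theorem~\ref{thm:approx}(i) applies directly to existing architectures. The potentials in Theorems~\ref{thm:approx}(ii) and~\ref{thm:sample} come from convex problems that involve no data, but we do not claim that they can be represented by small networks or computed quickly. We also do not claim that the relative error $8\sqrt s$ or the term $\log N$ in $s$ is optimal.

\section{Prior Art}\label{sec:prior}

\paragraph{Restricted Approximability.}
The closest results are \eqref{eq:TJ} and \eqref{eq:TJcone}. We know of no later improvement that holds without regularity assumptions on the potentials. Bai, Ma and Risteski \cite{BMR} treat $\W_1$ for particular families of generators. Zhu, Jiao and Tse \cite{ZJT} treat general models under pseudonorms, using optimal discriminators between the points of a net as in Yatracos's method \cite{Yatracos}. For $\W_2$, which is not a pseudonorm, they treat Gaussian models. That dimension-free guarantees can require a constant-factor loss is known for density estimation in total variation \cite{BKM}.

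\paragraph{Strongly Convex Potentials.}
When all potentials are $\alpha$-strongly convex, stability estimates of the kind in \cite{HR,MBNW,VV} give $\W_2^2\le\W_{2,\calF}^2+\epsilon^2/\alpha$. This is stronger than our bound when $\epsilon\ll\alpha\W_{2,\calF}$, and it becomes vacuous as $\alpha\to0$.

\paragraph{Unrestricted Estimation.}
Rates for empirical transport costs with unbounded marginals are given in \cite{FG,SH}, and minimax results in \cite{NWR,KW}. These rates deteriorate with the dimension and require more than two moments of the data. In \eqref{eq:main}, both effects are absorbed into $\epsilon$.

\paragraph{Origin of the Tools.}
Lemma~\ref{lem:shrink} is a Hopf--Lax form of the triangle inequality; see \cite{Golse} for a dual proof of that inequality. Lemma~\ref{lem:extra} is from \cite{GNT}, and its Lipschitz property is closely tied to the work of Gozlan and Juillet \cite{GJ} on barycentric transport. Testing between convex sets through the Hellinger affinity goes back to Le Cam and Birg\'e \cite{LeCam,Birge}. See \cite{GJN} for its saddle-point form, \cite{XGX} for tests between Wasserstein balls, and \cite{DL} for the role of Hellinger moduli. We turn a test into a potential using the duality of distributionally robust optimization \cite{BM}. The bound \eqref{eq:valid} is a confidence bound by betting \cite{WR}. Proposition~\ref{prop:modulus}(iv) uses a mixing argument found in \cite{GHO}. The converse combines Hamming syndromes with moment-matched priors, as used in \cite{RRSS,NWR}. Our contribution is the use of extrapolation to design discriminators, and the resulting Theorems~\ref{thm:approx}, \ref{thm:sample} and~\ref{thm:lower}.

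\appendix
\section{Proofs}\label{app:proofs}
We repeatedly use the identity
\begin{equation}\label{eq:CS}
(a+b)^2=\inf_{0<t<1}\Bigl\{\frac{a^2}t+\frac{b^2}{1-t}\Bigr\},\qquad a,b\ge0 .
\end{equation}
For a potential $f$ and $\phi=|\cdot|^2-2f$, expanding the square also gives
\begin{equation}\label{eq:ctrans}
|y|^2-2f^\star(y)=\inf_x\bigl\{|x-y|^2-\phi(x)\bigr\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:shrink}}
Put $\phi=|\cdot|^2-2f$, $\psi=|\cdot|^2-2f^\star$ and $f_t=(1-t)q+tf$. Then $|\cdot|^2-2f_t=t\phi$. By \eqref{eq:ctrans} and \eqref{eq:CS}, for all $x,y,z$,
\[
\phi(x)+\psi(z)\le|x-z|^2\le\frac{|x-y|^2}t+\frac{|y-z|^2}{1-t}.
\]
Applying \eqref{eq:ctrans} to $f_t$, we get
\[
\frac{|y|^2-2f_t^\star(y)}t=\inf_x\Bigl\{\frac{|x-y|^2}t-\phi(x)\Bigr\}\ge\psi(z)-\frac{|y-z|^2}{1-t}.
\]
Integrate against an optimal coupling of $\lambda$ and $\nu$, and add $\int\phi\ud\mu$. The claim follows, since $\int\phi\ud\mu$ and $\int\psi\ud\lambda$ are finite and sum to $\W_2^2(\mu,\lambda)$. \qed

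\subsection{Proof of Lemma~\ref{lem:extra}}
Each coupling $\pi$ of $X\sim\mu$ and $Z\sim\lambda$ defines a function $\beta_\pi(z)=\E[X\mid Z=z]$ in $L^2(\lambda;\real^d)$. These functions form a convex set, which is also closed. Indeed, the set of couplings is weakly compact, and $\pi\mapsto\int\langle x,v(z)\rangle\ud\pi$ is continuous for every $v\in L^2(\lambda;\real^d)$. Continuity holds by uniform integrability for bounded continuous $v$, and by density and the Cauchy--Schwarz inequality in general. Hence the set of the $\beta_\pi$ is weakly compact.

Let $\beta$ be the point of this set nearest to the function $z\mapsto Kz$. Let $(X,Z)$ be a corresponding coupling, and put
\[
T(z):=\frac{Kz-\beta(z)}{K-1}.
\]
The projection inequality says that $\int\langle T,\beta_\pi-\beta\rangle\ud\lambda\le0$ for all $\pi$. Every coupling of $\mu$ and $\lambda_t=T\#\lambda$ lifts to a coupling of $\mu$ and $\lambda$. So $(X,T(Z))$ maximizes the expected inner product, and it is an optimal coupling of $\mu$ and $\lambda_t$.

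The support of this coupling is monotone. Taking conditional means gives $\langle\beta(z)-\beta(z'),T(z)-T(z')\rangle\ge0$ for all $z,z'$ in a set of full $\lambda$-measure. Since $\beta(z)=Kz-(K-1)T(z)$, this reads
\[
(K-1)|T(z)-T(z')|^2\le K\langle z-z',T(z)-T(z')\rangle .
\]
Thus $T$ is Lipschitz on that set with constant $K/(K-1)=2-t$. Kirszbraun's theorem extends it to $\real^d$.

Now let $Y\sim\nu$ be optimally coupled with $Z$ and conditionally independent of $X$ given $Z$. The quadratic function $y\mapsto\E[|y-X|^2\mid Z]-K|y-Z|^2$ has leading term $-(K-1)|y|^2$ and maximizer $T(Z)$. Therefore
\begin{align*}
\W_2^2(\mu,\nu)-K\W_2^2(\lambda,\nu)&\le\E|Y-X|^2-K\,\E|Y-Z|^2\\
&=\E|T(Z)-X|^2-K\,\E|T(Z)-Z|^2-(K-1)\,\E|Y-T(Z)|^2\\
&\le\W_2^2(\mu,\lambda_t)-K\W_2^2(\lambda,\lambda_t)-(K-1)\W_2^2(\lambda_t,\nu).
\end{align*}
This implies \eqref{eq:extra}. Finally, take $\nu=\lambda$, and write $L=\W_2(\mu,\lambda)$ and $\rho=\W_2(\lambda,\lambda_t)$. We obtain $L^2\le(L+\rho)^2-(2K-1)\rho^2$. Hence $\rho\le L/(K-1)\le L$ and $\W_2(\mu,\lambda_t)\le2L$. \qed

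\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
The lower bounds are weak duality.

(i) Write $w=\W_{2,\calF}(\mu,\nu)$. For each $\lambda\in\nabla\calF\#\mu$, some $f\in\calF$ is optimal for $(\mu,\lambda)$. Since $\calF$ is star-shaped, Lemma~\ref{lem:shrink} and \eqref{eq:CS} give $\W_2(\mu,\lambda)\le w+\W_2(\lambda,\nu)$. Hence $\W_2(\mu,\nu)\le w+2\W_2(\lambda,\nu)$, and we take the infimum over $\lambda$.

For sharpness, fix $w,\epsilon\ge0$. On $\real$, take $\calF=\{\theta q:\theta\ge0\}$, $\mu=\delta_{w+\epsilon}$ and $\nu=\delta_{-\epsilon}$. The model distribution nearest to $\nu$ is $\delta_0$, at distance $\epsilon$. Moreover,
\[
\W_{2,\calF}^2(\mu,\nu)=\sup_{\theta>0}\bigl\{(1-\theta)(w+\epsilon)^2+(1-1/\theta)\epsilon^2\bigr\}=w^2,\qquad \W_2(\mu,\nu)=w+2\epsilon .
\]

(ii) Write $w=\W_{2,\calF_\calD}(\mu,\nu)$. Apply Lemma~\ref{lem:shrink} to $\lambda_t$ and $f_{\lambda,t}$, and insert the result in \eqref{eq:extra}. For all $\lambda\in\calD$ and $0<t<1$, we get
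\[
\W_2^2(\mu,\nu)\le\frac{w^2}t+\frac{\W_2^2(\lambda,\nu)}{1-t}+\W_2^2(\lambda,\nu).
\]
By \eqref{eq:CS}, the infimum of the right-hand side over $\lambda$ and $t$ is $\Phi(w,\epsilon)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:modulus}}\label{app:modulus}
In (i), (ii) and (iv), let $g$ be admissible for $(\lambda,s)$ and put $m=\int g\ud\lambda$.

(i) Leave the common part $g\lambda$ of $\lambda$ and $\lambda^g$ in place, and couple the remaining parts arbitrarily. Since $1/m-1\le2\sqrt s$,
\[
\W_2^2(\lambda,\lambda^g)\le2\int(1-g)|z|^2\ud\lambda+4\sqrt s\int|z|^2\ud\lambda .
\]
The Cauchy--Schwarz inequality gives the fourth-moment bound. For every $R>0$, the first integral is also at most $R^2\sqrt s+\int_{|z|>R}|z|^2\ud\lambda$, which gives the other two claims.

(ii) Under this hypothesis, $\W_2^2(\lambda,u\lambda)\le2\sigma^2\operatorname{Var}_\lambda(u)$ for every probability density $u$ with respect to $\lambda$ \cite{Liu}. Take $u=g/m$, whose variance is at most $s/m^2\le4s$.

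(iii) If $g$ is admissible for $(T\#\lambda,s)$, then $g\circ T$ is admissible for $(\lambda,s)$, and $(T\#\lambda)^g=T\#(\lambda^{g\circ T})$. Pushing forward by $T$ multiplies $\W_2$ by at most $L$.

(iv) The weight $g'=(1+g)/2$ is admissible for $(\lambda,s/4)$, and $\lambda^{g'}=(\lambda+m\lambda^g)/(1+m)$. By convexity, $\W_2^2(\lambda^{g'},\lambda^g)\le\frac23\W_2^2(\lambda,\lambda^g)$. The triangle inequality gives $(1-\sqrt{2/3})\,\W_2(\lambda,\lambda^g)\le\omega_\lambda(s/4)$, and $1-\sqrt{2/3}>\frac16$. \qed

\subsection{Proofs of Theorem~\ref{thm:sample} and Corollary~\ref{cor:gan}}\label{app:sample}
Let $A(\nu_0,\nu_1)=\int\sqrt{p_0p_1}$ be the Hellinger affinity, where $p_0,p_1$ are densities with respect to a common dominating measure. We first show that the triangle inequality survives a small Hellinger jump at its middle point, at a price given by the moduli of its two ends.

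\begin{lemma}\label{lem:jump}
Let $\mu,\lambda,\nu_0,\nu_1\in\calP_2$ and $0<s\le\frac14$. If $A(\nu_0,\nu_1)\ge e^{-s/8}$, then
\[
\W_2(\mu,\lambda)\le(1+\sqrt s)\bigl(\W_2(\mu,\nu_0)+\W_2(\lambda,\nu_1)\bigr)+\omega_\mu(s)+\omega_\lambda(s).
\]
\end{lemma}
\begin{proof}
For $j=0,1$, put $g_j=\min(p_0,p_1)/p_j$, with $g_j=1$ where $p_j=0$. Since $(1-g)^2\le4(1-\sqrt g)^2$ on $[0,1]$,
\[
\int(1-g_j)^2\ud\nu_j\le4\int(\sqrt{p_0}-\sqrt{p_1})^2=8\bigl(1-A(\nu_0,\nu_1)\bigr)\le s .
\]
The measures $g_0\nu_0$ and $g_1\nu_1$ coincide and have mass $m\ge1-\sqrt s$. Let $\rho$ be their normalization.

Take an optimal coupling $(X,Y)$ of $\mu$ and $\nu_0$, and reweight it by $g_0(Y)/m$. The result couples $\mu^{\bar g}$ with $\rho$, where $\bar g(x)=\E[g_0(Y)\mid X=x]$, and its cost is at most $\W_2^2(\mu,\nu_0)/m$. By Jensen's inequality, $\bar g$ is admissible for $(\mu,s)$. Hence
\[
\W_2(\mu,\rho)\le\omega_\mu(s)+m^{-1/2}\,\W_2(\mu,\nu_0).
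\]
The same argument bounds $\W_2(\lambda,\rho)$ in terms of $\nu_1$. Add the two bounds, and use $(1-x)^{-1/2}\le1+x$ for $0\le x\le\frac12$.
\end{proof}

The next lemma is a finite-sample counterpart of Lemma~\ref{lem:shrink}.

\begin{lemma}\label{lem:potential}
Let $\mu,\lambda\in\calP_2$, $0<s\le\frac14$ and $a,b>0$ satisfy
\[
\W_2(\mu,\lambda)>(1+\sqrt s)(a+b)+\omega_\mu(s)+\omega_\lambda(s).
\]
There are a potential $f$ and a shift $B$, with $h_f+B>0$, such that $\Prob(\hJ(f,B)<a^2)\le e^{-Ns/8}$ for every $\nu$ with $\W_2(\lambda,\nu)\le b$.
\end{lemma}
\begin{proof}
\emph{Step 1: a test function.} Let $\calC_0$ and $\calC_1$ be the closed $\W_2$-balls of radius $a$ about $\mu$ and of radius $b$ about $\lambda$. Let $\mathcal U$ be the convex set of bounded continuous functions $u$ on $\real^d$ with $\inf u>0$. Then
\[
2A(\nu_0,\nu_1)=\inf_{u\in\mathcal U}\Bigl\{\int u\ud\nu_0+\int u^{-1}\ud\nu_1\Bigr\}.
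\]
One direction is the inequality $up_0+p_1/u\ge2\sqrt{p_0p_1}$. For the other, truncate $\sqrt{p_1/p_0}$ to $[1/R,R]$, approximate it in $L^1(\nu_0+\nu_1)$ by continuous functions with values in that interval, and let $R\to\infty$.

In particular, $A$ is weakly upper semicontinuous, so it attains its maximum on the compact convex set $\calC_0\times\calC_1$. By Lemma~\ref{lem:jump}, this maximum is less than $e^{-s/8}$. The expression in braces is convex and norm-continuous in $u$, and affine and weakly continuous in $(\nu_0,\nu_1)$. By the minimax theorem \cite{Sion}, there is a $u\in\mathcal U$ with $\alpha_0+\alpha_1<2e^{-s/8}$, where
\[
\alpha_0:=\sup_{\nu\in\calC_0}\int u\ud\nu,\qquad\alpha_1:=\sup_{\nu\in\calC_1}\int u^{-1}\ud\nu .
\]
Thus $\alpha_0\alpha_1<e^{-s/4}$. After multiplying $u$ by a constant, we may assume that $\alpha_1=e^{-s/4}$ and $\alpha_0<1$.

\emph{Step 2: a potential that dominates it.} The function $v(r)=\sup\{\int u\ud\nu:\W_2^2(\mu,\nu)\le r\}$ is bounded, concave and nondecreasing on $[0,\infty)$. Let $\gamma_0\ge0$ be a supergradient at $a^2$, and put $\gamma=\gamma_0+(1-\alpha_0)/a^2>0$. Then $v(r)\le1+\gamma(r-a^2)$ for all $r\ge0$. So whenever $X\sim\mu$ and $Y$ is square integrable,
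\begin{equation}\label{eq:dro}
\E\bigl[|X-Y|^2-u(Y)/\gamma\bigr]\ge a^2-1/\gamma .
\end{equation}
Define the bounded function $\phi(x)=\inf_y\{|x-y|^2-u(y)/\gamma\}$. Near-minimizers can be chosen measurably from a countable dense set, and they lie within a bounded distance of $x$. Hence \eqref{eq:dro} gives $\int\phi\ud\mu\ge a^2-1/\gamma$.

The function $f=(|\cdot|^2-\phi)/2$ is finite and is a supremum of affine functions, so it is a potential. By \eqref{eq:ctrans}, $|y|^2-2f^\star(y)\ge u(y)/\gamma$. With $B=1/\gamma-a^2$, we conclude that $h_f+B\ge u/\gamma>0$.

\emph{Step 3: the deviation bound.} By Step 2, $\hJ(f,B)\ge a^2$ whenever $\prod_iu(Y_i)\ge e^{Ns/8}$. For $\nu\in\calC_1$, Markov's inequality applied to $\prod_iu(Y_i)^{-1}$ shows that this fails with probability at most $e^{Ns/8}\alpha_1^N=e^{-Ns/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The hypotheses give $N\ge512\log(2N)>350$, and hence $s\ge8\log(700)/N\ge49/N$. Put $n=\lfloor\sqrt N\rfloor$. Then $n\ge\frac67\sqrt N$, so $1/n\le\sqrt s/6$. Write $\omega=\omega(s)$, and let $\calT=\{j/(n+2):1\le j\le n+1\}$.

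\emph{Step 1: the list.} For $\lambda\in\calD$ and $t\in\calT$, let $\lambda_t$ be given by Lemma~\ref{lem:extra}. By Proposition~\ref{prop:modulus}(iii), $\omega_\mu(s)+\omega_{\lambda_t}(s)\le3\omega$. Put
\[
\ell=\ell_{\lambda,t}:=\frac{\W_2(\mu,\lambda_t)-3\omega}{1+\sqrt s}.
\]
If $\ell>0$, then for each $i=1,\dots,n-2$ we apply Lemma~\ref{lem:potential} to $(\mu,\lambda_t)$ with
\[
a_i=(n-1-i)\ell/n,\qquad b_i=i\ell/n .
\]
Its hypothesis holds because $a_i+b_i<\ell$. The resulting pairs $(f,B)$ form the list. There are at most $M(n+1)(n-2)\le MN$ of them.

\emph{Step 2: the good event.} Fix $\nu$, and fix $\lambda\in\calD$ with $\W_2(\lambda,\nu)=\epsilon$. Write $e_t=\W_2(\lambda_t,\nu)$. We claim that for each $t\in\calT$, with probability at least $1-e^{-Ns/8}$,
\begin{equation}\label{eq:good}
(1-2/n)\,\ell_{\lambda,t}\le\hw+e_t .
\end{equation}
This is trivial if $\ell\le0$. Otherwise, let $i\ge1$ be the least integer with $i\ell/n\ge e_t$, so that $(i-1)\ell/n\le e_t$. If $i\ge n-1$, then \eqref{eq:good} holds surely. If $i\le n-2$, then Lemma~\ref{lem:potential} gives $\hw\ge a_i\ge(1-2/n)\ell-e_t$ with the stated probability.

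Take a union bound over these $n+1$ events and over the events in \eqref{eq:valid}. The total failure probability is at most $Mn^2e^{-Ns/8}\le\delta$. From now on we may therefore assume that $\hw\le\W_{2,\calF}(\mu,\nu)$ and that \eqref{eq:good} holds for all $t\in\calT$.

\emph{Step 3: cancellation.} Write $W=\W_2(\mu,\nu)$ and $L_t=\W_2(\mu,\lambda_t)$. Lemma~\ref{lem:extra} gives $L_t\le2(W+\epsilon)$. The ratio $(1-2/n)/(1+\sqrt s)$ lies between $1-\frac43\sqrt s$ and $1$. So \eqref{eq:good} implies
\[
L_t\le v+e_t,\qquad\text{where}\quad v:=\hw+3\omega+\tfrac83\sqrt s\,(W+\epsilon).
\]
By \eqref{eq:CS}, $L_t^2-e_t^2/(1-t)\le v^2/t$. Inserting this in \eqref{eq:extra} gives
\[
W^2\le\frac{v^2}t+\frac{\epsilon^2}{1-t}+\epsilon^2\qquad\text{for all }t\in\calT .
\]
If $v+\epsilon=0$, we are done. Otherwise, put $\tau=v/(v+\epsilon)$ and choose $t=(\lfloor n\tau\rfloor+1)/(n+2)\in\calT$. Then $t\ge\frac n{n+2}\tau$ and $1-t\ge\frac n{n+2}(1-\tau)$. Hence $W^2\le(1+2/n)\Phi(v,\epsilon)^2$.

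Since $\Phi$ is $1$-Lipschitz in its first argument, it follows that
\[
(1-\sqrt s/6)\,W\le\Phi(v,\epsilon)\le\Phi(\hw,\epsilon)+3\omega+\tfrac83\sqrt s\,(W+\epsilon).
\]
Using $\epsilon\le\Phi(\hw,\epsilon)/\sqrt2$, we obtain
\[
(1-3\sqrt s)\,W\le(1+2\sqrt s)\,\Phi(\hw,\epsilon)+3\omega .
\]
As $\sqrt s\le\frac18$, this implies \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gan}]
By the volume bound for the unit ball of $\real^P$, the model contains a $(\sigma/\sqrt N)$-net with at most $(1+2\Lambda\sqrt N/\sigma)^P$ elements. Apply Theorem~\ref{thm:sample} to this net. The standard Gaussian has Poincar\'e constant $1$, so Proposition~\ref{prop:modulus} gives $\omega(s)\le\sigma\sqrt{8s}$. The function $\Phi$ is $\sqrt2$-Lipschitz in $\epsilon$, so the net costs at most $2\sqrt2\,\sigma/\sqrt N\le\frac12\sigma\sqrt s$. Finally, $5\sqrt8+\frac12<15$.
\end{proof}

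\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We need two random sets of very different sizes that cannot be told apart from $r$ draws.

\begin{lemma}\label{lem:priors}
Let $r\ge1$ and $0<\alpha<1$. There are a power of two $k\ge4$ and two laws $\Pi_0,\Pi_1$ for a nonempty subset $S$ of a $k$-element set $\Sigma$, such that
\[
\Pi_0(S=\Sigma)\ge1-\alpha,\qquad\Pi_1(|S|\le\alpha k)=1,
\]
and $r$ conditionally independent uniform draws from $S$ have the same joint law under $\Pi_0$ and $\Pi_1$.
\end{lemma}
\begin{proof}
Let $Q\ge\max(4,1/\alpha)$ be a power of two, and let $k=Q^r$. For every polynomial $p$ of degree less than $r$, Lagrange interpolation gives
\[
p(1)=\sum_{j=1}^rc_j\,p(Q^j),\qquad c_j=\prod_{1\le i\le r,\ i\ne j}\frac{Q^i-1}{Q^i-Q^j}.
\]
As $Q\to\infty$, we have $c_1\to1$ and $c_j\to0$ for $j\ge2$. Let $c_j^\pm$ be the positive and negative parts of $c_j$. The measures $\delta_1+\sum_jc_j^-\delta_{Q^j}$ and $\sum_jc_j^+\delta_{Q^j}$ have equal moments of orders $0,\dots,r-1$. Normalize them to get two laws for a variable $V$. Under the first, $V=1$ with probability at least $1-\alpha$ if $Q$ is large. Under the second, $V\ge Q$ surely.

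Given $V$, let $S$ be uniform among the subsets of size $n=k/V$. A fixed sequence of $r$ draws with $l\ge1$ distinct entries then has probability
\[
n^{-r}\,\frac{n(n-1)\cdots(n-l+1)}{k(k-1)\cdots(k-l+1)} .
\]
This is a polynomial in $V$ of degree less than $r$, so its two expectations agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
By homogeneity, there are $a,b\ge0$ with $a+b=2$ and $\Psi(a,b)<\Phi(a,b)=\sqrt{4+b^2}$. Choose $\kappa>0$, and then $\alpha>0$, so that
\[
\Psi(a+2\kappa,b)+2\kappa<\Phi(a,b),\qquad\sqrt{1-\alpha}\,\Phi(a,b)\ge\Phi(a,b)-\kappa,\qquad16\sqrt\alpha\le\kappa^2,\qquad\alpha+\sqrt\alpha\le\tfrac15 .
\]
Take $k,\Pi_0,\Pi_1$ from Lemma~\ref{lem:priors}, identify $\Sigma$ with the group $\mathbb F_2^{\log_2k}$, and set $d_0=k$. We rescale to the unit ball at the end.

\emph{Step 1: one cube.} A vertex $x\in\{-1,1\}^\Sigma$ is even or odd according to its number of negative coordinates. Its \emph{syndrome} is $\sum_{i:x_i=-1}i\in\Sigma$. Flipping coordinate $i$ adds $i$ to the syndrome, so every vertex has exactly one neighbor with each syndrome. Let $\mu_0$ and $\lambda_0$ be uniform on the odd and even vertices, respectively. A uniform neighbor of a draw from $\lambda_0$ has law $\mu_0$. In particular, the syndrome is uniform under $\mu_0$.

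For nonempty $S\subset\Sigma$, define $\nu_S$ as follows. Draw $z\sim\lambda_0$ and an independent uniform element of $S$. Let $x$ be the neighbor of $z$ with that syndrome. Output the point $y$ of the edge $[z,x]$ at distance $b$ from $z$ and $a$ from $x$. Then
\begin{equation}\label{eq:cube}
\W_2(\lambda_0,\nu_S)\le b,\qquad\W_2(\mu_0,\nu_\Sigma)\le a,\qquad\W_2(\mu_0,\nu_S)\le2+b\le4 .
\end{equation}
Every odd vertex $x'\ne x$ satisfies $|x'-y|^2\ge4+b^2$. To see this, let $i$ be the direction of the edge. If $x'_i=z_i$, then $x'$ differs from $z$ in another coordinate, so $|x'-y|^2\ge b^2+4$. If $x'_i=x_i$, then $x'$ differs from $x$ in at least two other coordinates, so $|x'-y|^2\ge8\ge4+b^2$. Consequently, a fraction at least $1-|S|/k$ of $\mu_0$ lies at distance at least $\Phi(a,b)$ from the support of $\nu_S$.

\emph{Step 2: many cubes.} Let $m=\lceil N^{1+1/r}/\alpha\rceil$. By comparing volumes, a maximal $4\sqrt k$-separated subset of the ball of radius $4\sqrt k\,m^{1/d}$ in $\real^d$ has at least $m$ points. Center a copy of the cube, spanned by the first $k$ coordinates, at each of $m$ such points. Distinct copies are at distance at least $2\sqrt k\ge4>\Phi(a,b)$. All copies lie in the ball of radius
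\[
R=5\sqrt k\,m^{1/d}\le(10\sqrt k/\alpha)\,N^{(1+1/r)/d}.
\]
Let $\mu$ and $\lambda$ be the uniform mixtures of the copies of $\mu_0$ and $\lambda_0$. Flipping the first coordinate in each cube sends $\mu$ to $\lambda$ and moves every point by the least possible distance. It is thus an optimal map, and $\lambda\in\nabla\{f\}\#\mu$ for some potential $f$.

Let $\nu$ be the uniform mixture of the measures $\nu_{S_j}$, with $\nu_{S_j}$ placed on the $j$th cube. Under $\Prob_0$ and $\Prob_1$, the sets $S_1,\dots,S_m$ are drawn independently from $\Pi_0$ and $\Pi_1$, respectively, and the $N$ samples are then drawn from $\nu$. In both cases, $\epsilon\le\W_2(\lambda,\nu)\le b$.

Under $\Prob_1$, Step 1 gives $\W_2(\mu,\nu)\ge\sqrt{1-\alpha}\,\Phi(a,b)\ge\Phi(a,b)-\kappa$ surely. Under $\Prob_0$, Markov's inequality shows that, with probability at least $1-\sqrt\alpha$, the fraction of cubes with $S_j\ne\Sigma$ is at most $\sqrt\alpha$. On that event, \eqref{eq:cube} gives $\W_2^2(\mu,\nu)\le a^2+16\sqrt\alpha\le(a+\kappa)^2$.

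\emph{Step 3: indistinguishability.} The indices of the cubes containing the samples are independent and uniform, and they are independent of the sets $S_j$. The probability that some cube receives more than $r$ samples is at most $N^{r+1}/m^r\le\alpha$. Given the indices, samples in different cubes are independent. If no cube receives more than $r$ samples, Lemma~\ref{lem:priors} shows that the conditional law of the sample is the same under $\Prob_0$ and $\Prob_1$. The two laws of the sample are therefore within $\alpha$ in total variation.

Let $E=\{\hw>a+2\kappa\}$, so that $\Prob_0(E)+\Prob_1(E^c)\ge1-\alpha$. Consider \eqref{eq:fail} with $\kappa$ in place of $\eta$. Under $\Prob_0$, its first inequality fails on $E$, apart from an event of probability at most $\sqrt\alpha$. Under $\Prob_1$, its second inequality fails on $E^c$, because there
\[
\Psi(\hw,\epsilon)+\kappa\le\Psi(a+2\kappa,b)+\kappa<\Phi(a,b)-\kappa\le\W_2(\mu,\nu).
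\]
The two failure probabilities sum to at least $1-\alpha-\sqrt\alpha\ge\frac45$. Hence some fixed $\nu$ has failure probability at least $\frac25$. Dividing all lengths by $R$ proves the claim, with $c=\kappa\alpha/(10\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Put $s_0=s/256$. Choose $g$ admissible for $(\mu,s_0)$ such that $\lambda=\mu^g$ satisfies $\W_2(\mu,\lambda)\ge\frac12\omega_\mu(s_0)$. Since $(1-\sqrt g)^2\le(1-g)^2$,
\[
A(\mu,\lambda)^2=1-\frac{\operatorname{Var}_\mu(\sqrt g)}{\int g\ud\mu}\ge1-2s_0\ge e^{-4s_0}.
\]
We use Le Cam's inequality $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$. For every event $E$, it gives
\[
\mu^{\otimes N}(E)+\lambda^{\otimes N}(E^c)\ge\tfrac12e^{-4Ns_0}=\tfrac12\Bigl(\frac\delta{2N}\Bigr)^{1/8}\ge\tfrac12\Bigl(\frac{\delta^2}2\Bigr)^{1/8}>2\delta,
\]
where we used $\delta\le1/N<1/350$. Take $E=\{\hw>0\}$. The guarantee at $\nu=\mu$ gives $\mu^{\otimes N}(E)\le\delta$. So under $\nu=\lambda$, we have $\hw=0$ with probability greater than $\delta$. Since $\epsilon=0$ in that case, the guarantee forces $\eta\ge\W_2(\mu,\lambda)\ge\frac12\omega_\mu(s_0)$.

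It remains to compare $\omega_\mu(s_0)$ with $\omega(s)$. Let $g'$ be admissible for $(\lambda,s)$. Then $\lambda^{g'}=\mu^{gg'}$, and $1-gg'=(1-g)+g(1-g')$ has norm at most $2\sqrt s$ in $L^2(\mu)$. So both $\lambda$ and $\lambda^{g'}$ are within $\omega_\mu(4s)$ of $\mu$, and $\omega(s)\le2\omega_\mu(4s)$. Five applications of Proposition~\ref{prop:modulus}(iv) give $\omega_\mu(4s)\le6^5\omega_\mu(s_0)$. The claim follows with $c_0=1/(4\cdot6^5)$.
\end{proof}

\end{document}
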